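# A Projection-Free Convergence Proof for Unified Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unified Distance Metric Learning (UDML), due to Wu, Hoi, Zhao and He, learns a metric by alternating stochastic subgradient steps with a scaling step. Its main theorem bounds the average regret after $T\ge3$ iterations by $R^2\ln(T)/T$, for bounded features and normalized nonnegative similarity weights. The original proof and the shortest standard proof both locate the optimum in a ball and then use the geometry of Euclidean projection. In this paper, we prove the theorem, with the same assumptions and constant, without either ingredient. The proof is one induction. It rests on the observation that scaling is triggered only when a running lower bound is negative, and in that case any shrinking toward zero preserves the bound. The regret bound and its consequence in expectation therefore hold even if an oversized iterate is reset to zero. For the original scaling rule, we also close a gap in the published proof of the bound in probability. That repair uses the classical projection argument and is not claimed as a simplification.

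**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Distance metric learning, stochastic gradient descent, logarithmic regret, quadratic lower models

## 1. INTRODUCTION

A photo can be tagged automatically by retrieving similar photos and borrowing their tags. The quality of the result depends on the distance used for retrieval. Wu, Hoi, Zhao and He [12] learn this distance from social images by minimizing a regularized objective over positive semi-definite (PSD) matrices. Their algorithm follows Pegasos [10]: it takes a subgradient step of length $1/t$ and scales the result down whenever its norm is too large.

The main guarantee for this algorithm is a logarithmic regret bound [12, Theorem 1], from which bounds in expectation and in probability are deduced. Its proof calls on a version of the theorem of Hazan, Agarwal and Kale [4] for projected gradient descent. That theorem has a short telescoping proof [5, 6]. To apply it, one must show that the optimum lies in a ball and that scaling is the projection onto this ball. The proof then uses the fact that projection does not increase the distance to the optimum.

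In this paper, we show that none of these facts is needed. We maintain a quadratic lower bound on the cumulative objective, centered at the current iterate. A gradient step moves the center by completing a square. A scaling step moves it toward zero, which turns out to be a valid center whenever scaling occurs. The optimum appears only when it is substituted into the final inequality.

Under the assumptions of [12], recalled in Section 2, our contributions are: (1) a self-contained proof of the main theorem that uses neither projections nor any information about the optimum; (2) an extension, by the same proof, to arbitrary further shrinking of oversized iterates, where the distance to the optimum can increase; (3) a repaired proof of the bound in probability for the original scaling rule.

Section 2 describes the problem and the algorithm. Section 3 gives the analysis. Section 4 compares it with the standard proof, Section 5 discusses earlier work, and Section 6 concludes.

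## 2. UNIFIED DISTANCE METRIC LEARNING

### 2.1 Formulation

For $d\times d$ matrices, we write $\langle A,B\rangle=tr(A^\top B)$ and let $\|\cdot\|$ be the Frobenius norm. Put $\Delta(\mathbf x,\mathbf y)=(\mathbf x-\mathbf y)(\mathbf x-\mathbf y)^\top$, so that the squared distance under a metric $M$ is $\langle M,\Delta(\mathbf x,\mathbf y)\rangle$.

The side information is a finite set of triplets $\tau=(\mathbf x,\mathbf x_+,\mathbf x_-)$ of feature vectors. Each triplet has the hinge loss

$$\ell(M;\tau)=\max\{0,\,1-\langle M,\Delta_\tau\rangle\},\qquad \Delta_\tau=\Delta(\mathbf x,\mathbf x_-)-\Delta(\mathbf x,\mathbf x_+).$$

The tags enter through symmetric similarity weights $w_{ij}$, with Laplacian $L$, and the PSD matrix

$$S=XLX^\top=\frac12\sum_{i,j}w_{ij}\,\Delta(\mathbf x_i,\mathbf x_j).$$

The factor $\frac12$ is omitted in [12, Eq. (7)]. All our proofs also hold with $2S$ in place of $S$.

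Given $C>0$ and $\lambda\ge0$, the objective on a batch $\mathcal A$ of triplets is

$$J(M;\mathcal A)=\frac12\|M\|^2+\lambda\langle S,M\rangle+\frac{C}{|\mathcal A|}\sum_{\tau\in\mathcal A}\ell(M;\tau).\tag{1}$$

We write $J(M)$ when the batch consists of all triplets, and $M^*$ for the minimizer of $J$ over $M\succeq0$.

**Assumptions.** As in [12], every feature vector has Euclidean norm at most $R_1$, and $\sum_{i,j}w_{ij}=1$. The weights are nonnegative, being normalized cosine similarities of tag vectors; the proofs in [12] use this too. We set

$$R=\sqrt{2C}+(4\lambda+8C)R_1^2.$$

### 2.2 Algorithm

Fix $M_1$ with $\|M_1\|\le\sqrt{2C}$. At iteration $t$, the algorithm takes a batch $\mathcal A_t$ of $N_a$ triplets. Let $J_t(M)=J(M;\mathcal A_t)$, and let $\mathcal A_t^+$ consist of the triplets in $\mathcal A_t$ with positive loss at $M_t$. The update is

$$\nabla_t=M_t+\lambda S-\frac{C}{N_a}\sum_{\tau\in\mathcal A_t^+}\Delta_\tau,\qquad M_{t+1/2}=M_t-\frac1t\nabla_t,\qquad M_{t+1}=\theta_tM_{t+1/2}.\tag{2}$$

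If $\|M_{t+1/2}\|\le\sqrt{2C}$, then $\theta_t=1$. Otherwise, the *original rule* of [12] takes $\theta_t=\sqrt{2C}/\|M_{t+1/2}\|$. In this second case we allow any

$$0\le\theta_t\le\sqrt{2C}/\|M_{t+1/2}\|,$$

and we call such factors *admissible*. All iterates then satisfy $\|M_t\|\le\sqrt{2C}$. They need not be PSD.

## 3. CONVERGENCE ANALYSIS

### 3.1 Properties of the Objective

We begin with three facts that can be read off from (1) and (2).

**Lemma 1.** *Under the assumptions of Section 2.1, with admissible factors, the following hold for every $t$.*

*(a) $J_t(0)=C$, and $J_t(U)\ge\frac12\|U\|^2$ for all $U\succeq0$.*

*(b) $J_t(U)\ge J_t(M_t)+\langle\nabla_t,U-M_t\rangle+\frac12\|U-M_t\|^2$ for all $U$.*

*(c) $\|\nabla_t\|\le R$.*

*Proof.* (a) Every hinge loss equals $1$ at zero, and every term of (1) is nonnegative when $U\succeq0$.

(b) Replace each hinge loss by $1-\langle U,\Delta_\tau\rangle$ if $\tau\in\mathcal A_t^+$, and by $0$ otherwise. This does not increase $J_t(U)$, and the resulting quadratic is the right-hand side of (b).

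(c) We have $\|\Delta(\mathbf x,\mathbf y)\|=\|\mathbf x-\mathbf y\|_2^2\le4R_1^2$. The matrix $\nabla_t-M_t$ is a linear combination of such matrices, with absolute coefficients summing to at most $\lambda+2C$. □

### 3.2 The Main Theorem

**Theorem 1.** *Under the assumptions of Section 2.1, for any batches, any admissible factors, any $U\succeq0$ and any $T\ge3$,*

$$\frac1T\sum_{t=1}^TJ_t(M_t)\le\frac1T\sum_{t=1}^TJ_t(U)+\frac{R^2\ln(T)}{T}.\tag{3}$$

With the original rule and $U=M^*$, this is exactly [12, Theorem 1].

*Proof.* Let $b_t=\sum_{s=1}^t\big(J_s(M_s)-\frac1{2s}\|\nabla_s\|^2\big)$. We show by induction that

$$\sum_{s=1}^tJ_s(U)\ \ge\ b_t+\frac t2\|U-Z\|^2\qquad\text{for all }U\succeq0\tag{4}$$

holds with center $Z=M_{t+1}$. For $t=0$, both sides are zero.

*Gradient step.* Add Lemma 1(b) to the induction hypothesis and complete the square:

$$\sum_{s=1}^tJ_s(U)\ge b_{t-1}+J_t(M_t)+\langle\nabla_t,U-M_t\rangle+\frac t2\|U-M_t\|^2=b_t+\frac t2\|U-M_{t+1/2}\|^2.\tag{5}$$

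Thus (4) holds with $Z=M_{t+1/2}$. If there is no scaling, the induction step is complete.

*Scaling step.* Otherwise $\|M_{t+1/2}\|^2>2C$, and putting $U=0$ in (5) gives $tC>b_t+tC$. Hence $b_t<0$, so by Lemma 1(a), inequality (4) also holds with $Z=0$. Its right-hand side is convex in $Z$, so it holds on the whole segment from $0$ to $M_{t+1/2}$. This segment contains $M_{t+1}$, which completes the induction.

Finally, take $t=T$ in (4), drop the square, and use Lemma 1(c):

$$\sum_{t=1}^T\big(J_t(M_t)-J_t(U)\big)\le\frac{R^2}2\sum_{t=1}^T\frac1t\le\frac{R^2}{2}(1+\ln T)\le R^2\ln T.\qquad\square$$

### 3.3 Bounds in Expectation and in Probability

We now let the batches be independent, with each one sampled uniformly from the set of all triplets, with or without replacement. Then $\mathbb E[J(M;\mathcal A_t)]=J(M)$ for every fixed $M$. Let $r$ be uniform on $\{1,\ldots,T\}$ and independent of the batches. The next result contains [12, Theorem 2], and is deduced in the usual way [10].

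**Theorem 2.** *Assume the conditions of Theorem 1 and the above sampling, with each $\theta_t$ determined by $\mathcal A_1,\ldots,\mathcal A_t$. Then*

$$\mathbb E[J(M_r)]\le J(M^*)+\frac{R^2\ln(T)}T.$$

*Proof.* Since $M_t$ is independent of $\mathcal A_t$, we have $\mathbb E[J_t(M_t)]=\mathbb E[J(M_t)]$. Take expectations in (3) with $U=M^*$. □

The last result is [12, Theorem 3].

**Theorem 3.** *Assume the conditions of Theorem 2 and the original scaling rule. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$J(M_r)\le J(M^*)+\frac{R^2\ln(T)}{\delta T}.$$

The proof in [12] applies Markov's inequality to $J(M_r)-J(M^*)$. This quantity can be negative, because $M_r$ need not be PSD (see Section 4.3). The Appendix gives a correct proof by classical means.

A remark following these theorems in [12] asserts a similar bound for the last iterate $M_{T+1}$. Such a bound does not follow merely from a bound at a random index. We make no claim about it, or about the final PSD projection that the algorithm applies to its output.

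## 4. COMPARISON AND EXAMPLES

### 4.1 Comparison with the Standard Proof

The shortest earlier route to Theorem 1 that we know replaces the cited lemma of [12] by the telescoping argument in [5, Section 3.1] or [6, Lemma 3.3]. The table lists what each route requires.

| Ingredient | Standard proof | Section 3.2 |
|---|---|---|
| The elementary facts of Lemma 1 | yes | yes |
| One expanded square and a harmonic sum | yes | yes |
| Optimality of $M^*$, to prove $\lVert M^*\rVert\le\sqrt{2C}$ | yes | no |
| Scaling is the nearest-point map onto the ball | yes | no |
| That map does not increase distances to points of the ball | yes | no |
| Substituting $U=0$, and convexity of a squared norm | no | yes |

The standard proof is already short, and for a ball its two projection facts can be merged into one calculation, as in the Appendix. Our gain is therefore in structure more than in length. The standard proof needs an estimate on the optimum and a geometric inequality that depends on that estimate. Our induction draws what it needs from its own hypothesis at $U=0$, and it never uses the value of the scaling factor.

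### 4.2 Scaling Can Move Away from the Optimum

The following example shows that our scaling step is not a restatement of the projection inequality. Take $d=1$, $C=1$, $\lambda=0$ and $N_a=1$. Use five triplets, four with $\Delta_\tau=1$ and one with $\Delta_\tau=3/2$. Then

$$J(m)=\tfrac12m^2+\tfrac45\max\{0,1-m\}+\tfrac15\max\{0,1-\tfrac32m\}.$$

On $(2/3,1)$ we have $J'(m)=m-4/5$, so $M^*=4/5$.

Start at $M_1=0$ and sample the fifth triplet. The gradient step reaches $3/2>\sqrt2$. The admissible factor $\theta_1=0$ then increases the distance to $M^*$ from $0.7$ to $0.8$. The inequality on which the standard proof relies is false here, while the proof of Theorem 1 applies unchanged.

### 4.3 Iterates Can Fall Below the Constrained Optimum

Take $d=1$, $C=1$, $\lambda S=1$, and the single triplet $(0,1,-1)$, for which $\Delta_\tau=0$. Then $J(m)=\frac12m^2+m+1$ and $M^*=0$. From $M_1=0$, the original algorithm gives $M_t=-1$ for all $t\ge2$. Hence $J(M_t)-J(M^*)=-\frac12$, contrary to the sign assumed in the published proof of Theorem 3.

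## 5. RELATED WORK

Two lines of research bear on our proof: the analysis of projected subgradient methods, and the use of quadratic lower models.

### 5.1 Projected Subgradient Methods

Hazan et al. [4] proved logarithmic regret for gradient descent on strongly convex losses. Pegasos [10] combined this result with scaling onto a ball that contains the optimum, and [12] adapted that analysis to metric learning. Lacoste-Julien et al. [5] give a compact form of the argument. Meunier and Hendrickx [6] recently wrote it as an exact identity, whose remainder is nonnegative by the characterization of projections.

The scaling step can also be omitted from Pegasos [11], but this changes the iterates. For that variant, Panagiotakopoulos and Tsampouka [8] obtain a running dual lower bound and a bound on the norm of the iterates. The latter is close in spirit to our substitution $U=0$.

### 5.2 Quadratic Lower Models

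The form of (4) and the gradient step (5) are not new. They belong to the tradition of Nesterov's estimate sequences [7] and the primal-dual regret analysis of Shalev-Shwartz and Kakade [9]. The closest work is that of Grimmer and Li [3], who show that the subgradient method on strongly convex problems implicitly builds such a model. They account for projections by adding normal vectors to it. Accumulated quadratic models also appear in [6, Section 4.4].

Drusvyatskiy et al. [2] exploit the fact that quadratic lower models can be averaged, and Asi and Duchi [1] use a known lower bound on the loss to improve a model. Our scaling step draws on both ideas, since it averages the current model with the trivial one $\frac t2\|U\|^2$. The new point, to our knowledge, is that the test which triggers scaling forces $b_t<0$. The averaging then costs nothing and takes the place of the projection argument.

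## 6. CONCLUSIONS

For bounded features and normalized nonnegative weights, we proved the main convergence theorem of UDML with its original constant by a single induction, without locating the optimum or using projections. The regret bound and the bound in expectation extend to every admissible scaling rule. For the original rule, we also repaired the bound in probability. It would be interesting to learn whether shrinking oversized iterates more strongly is useful in practice.

## Appendix: Proof of Theorem 3

*Proof.* Let $\mathcal B=\{U:\|U\|\le\sqrt{2C}\}$, and let $M^\circ$ minimize $J$ over $\mathcal B$, with no PSD constraint. Since $\frac12\|M^*\|^2\le J(M^*)\le J(0)=C$, we have $M^*\in\mathcal B$. Therefore $J(M^\circ)\le J(M^*)$.

We claim that, under the original rule, the inequality in (4) with $Z=M_{t+1}$ also holds for each $U\in\mathcal B$. The gradient step (5) is unchanged, because Lemma 1(b) holds for all $U$. If scaling occurs, write $N=M_{t+1/2}$ and $\theta=\sqrt{2C}/\|N\|$. Then $\langle N,U\rangle\le\theta\|N\|^2$, and so

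$$\|U-N\|^2-\|U-\theta N\|^2=(1-\theta)\big[(1+\theta)\|N\|^2-2\langle N,U\rangle\big]\ge(1-\theta)^2\|N\|^2\ge0.$$

This proves the claim by induction, and hence (3) holds for $U=M^\circ$.

Taking expectations as in Theorem 2 gives $\mathbb E[J(M_r)-J(M^\circ)]\le R^2\ln(T)/T$. The variable $J(M_r)-J(M^\circ)$ is nonnegative, because $M_r\in\mathcal B$. By Markov's inequality, with probability at least $1-\delta$,

$$J(M_r)\le J(M^\circ)+\frac{R^2\ln(T)}{\delta T}\le J(M^*)+\frac{R^2\ln(T)}{\delta T}.\qquad\square$$
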